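# Inferring Parsers with Narrow Module Interfaces from Structural Examples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara's algorithm infers a context-free grammar from structural examples and structural membership queries. Its running time, like that of its refinements, is governed by the minimum deterministic bottom-up tree automaton, which can be exponentially larger than the unknown grammar. We replace this automaton by a smaller object.

A *modular grammar* consists of invertible components that call one another deterministically from left to right. Its *width* is the largest number of results that a call to another component can return. If the unknown skeletons are generated by a modular grammar $G$ of width $b$, our algorithm finds a structurally equivalent grammar in time polynomial in $|G|$, $2^b$ and the size of the largest counterexample. It is deterministic, all its conjectures are context-free grammars, and it is not told the modules or the width.

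Invertible grammars are the case $b=0$. We also obtain polynomial-time inference of LL($k$) grammars for fixed $k$ and bounded right sides, and of deterministic visibly pushdown automata with logarithmically many exits per entry.

## 1. Introduction

A parser has to assign the right structure to each sentence. Sakakibara [14, Theorem 6.4] showed that such a parser can be inferred from *skeletons*, that is, derivation trees whose nonterminal labels have been erased. His algorithm converges to the smallest *invertible* grammar for the unknown skeletons, where invertible means that no two productions share a right side.

Let $n$ be the number of states of the minimum tree automaton, $d$ the maximum length of a right side, and $m$ the size of the largest counterexample. For fixed $d$, his algorithm takes time polynomial in $n$ and $m$. The algorithm of Drewes and Högberg [6] takes time polynomial in $m$ and the size $s$ of the smallest invertible grammar, for all $d$.

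However, $n$ and $s$ can be far larger than the parser. The following LL(1) grammar, with start symbol $A_1$, checks that the $j$-th letter of a word is 1.

$$
\begin{aligned}
A_i&\to 0A_{i+1}\mid 1A_{i+1}\qquad(1\le i<j)\\
A_j&\to 1A_{j+1}\\
A_{j+1}&\to 0A_{j+1}\mid 1A_{j+1}\mid \#
\end{aligned}
$$

It has size $O(j)$. A bottom-up automaton reads its skeletons from the end of the word and must remember the last $j$ letters read, so $n\ge 2^j$. Other grammars are small bottom-up and large top-down. A parser may use both directions, and its skeletons do not show where it changes direction.

We give one algorithm for such mixtures. Its time is polynomial in $m$ and

$$\kappa=\min |G|\cdot 2^{b(G)},$$

where $G$ ranges over the modular grammars for the unknown skeletons and $b(G)$ is the width (Theorem 6.5). The oracles and the class of conjectures are those of [14, 15]. For every context-free grammar we have $\kappa\le s$, so the algorithm is polynomial whenever those of [6, 14] are. Section 7 gives a family with $\kappa=O(j)$ and $s\ge 2^j$.

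The main difficulty is to find the calls. The algorithm assumes that a child stays in its parent's module unless the trees allowed at that child match an entry in a pool. When this assumption leads to a contradiction, it adds a short list of suspects to the pool and starts again.

## 2. Basic definitions

Grammars are context-free and, as in [14], may have several start symbols. The *size* $|G|$ is the sum of $1+|\alpha|$ over all productions $A\to\alpha$.

**Definition** The *pattern* of a right side is obtained by replacing each nonterminal with a blank. The *arity* of a pattern is its number of blanks. A production with pattern $g$ and nonterminals $X_1,\dots,X_r$ is written

$$A\to g(X_1,\dots,X_r).$$

A skeleton is then a tree $g(t_1,\dots,t_r)$ labelled by patterns. Its *size* counts its nodes and terminals. We write $T(A)$ for the set of trees derived from $A$, and $T(G)$ for the union of these sets over the start symbols. Two grammars are *structurally equivalent* if their sets $T(G)$ coincide.

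The inference algorithm and its analysis use patterns only as symbols with an arity.

Let $L$ be the set of skeletons of the unknown grammar. We assume $L\ne\emptyset$; otherwise our first conjecture is correct.

**Definition** A *context* $e$ is a tree with one hole $\square$. We write $e[t]$ for the result of filling the hole with a tree or context $t$. The context $e$ *accepts* a tree $t$ if $e[t]\in L$. For a nonempty finite list $I$ of contexts, $\mathrm{Acc}(I)$ is the set of trees accepted by all its members.

**Definition** A *membership query* asks whether a tree is in $L$. An *equivalence query* proposes a grammar $H$. The answer is "yes" if $T(H)=L$, and otherwise an arbitrary *counterexample* from the symmetric difference.

Equivalence queries are the formulation of [15]. Corollary 6.6 treats the stream of examples used in [14].

## 3. Modular grammars

**Definition** A *modular grammar* is a grammar together with a partition of its nonterminals into *modules*. All start symbols lie in one module. Moreover, whenever

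$$A\to g(X_1,\dots,X_r),\qquad A'\to g(X'_1,\dots,X'_r)$$

are productions with the same pattern and $A,A'$ lie in the same module, the following hold.

- (M1) If $X_j=X'_j$ for all $j<i$, then $X_i$ and $X'_i$ lie in the same module.
- (M2) If $X_j=X'_j$ for all $j$, then $A=A'$.

These are the conditions of Harrison and Havel [8] for strict deterministic grammars, imposed only on productions with the same pattern.

**Definition** A *site* is a tuple $(\mu,g,X_1,\dots,X_{i-1})$, where $\mu$ is a module and some production $A\to g(X_1,\dots,X_r)$ has $A\in\mu$ and $r\ge i$. The nonterminals that occur as $X_i$ in such productions are the *alternatives* of the site.

By (M1), the alternatives lie in one module. The site is *internal* if that module is $\mu$, and *external* otherwise. The *width* $b(G)$ is the largest number of alternatives of an external site, or 0 if there is none.

The width does not restrict the number of modules, their sizes, or recursion among them.

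**Definition** $\kappa$ is the minimum of $|G|\,2^{b(G)}$ over all modular grammars $G$ with $T(G)=L$.

**Proposition 3.1** *For every unknown context-free grammar, $\kappa\le s=O(d\,(n+|\Sigma|)^d)$, where $\Sigma$ is the terminal alphabet.*

(Proof) An invertible grammar is modular with a single module, and has width 0. The minimum tree automaton gives an invertible grammar for $L$ [14, Proposition 3.7]. That grammar has at most one production for each string of length at most $d$ over states and terminals. □

Until the end of Section 6, fix a modular grammar $G$ attaining $\kappa$. It has no useless nonterminals, since deleting them preserves modularity and does not increase the width. Let $\nu$ be its number of nonterminals. The number $\nu$, the number of productions, and the sum of their arities are each at most $|G|$.

**Lemma 3.2** *(a) Distinct nonterminals of one module derive disjoint sets of trees.*

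*(b) For two productions as in the definition of a modular grammar, suppose that $T(X_j)\cap T(X'_j)\ne\emptyset$ for all $j<i$. Then $X_j=X'_j$ for all $j<i$.*

(Proof) We prove (a) by induction on the size of a common tree $g(t_1,\dots,t_r)$. Compare the productions used at its root. By (M1), $X_1$ and $X'_1$ lie in one module. Both derive $t_1$, so they are equal by the induction hypothesis. Continuing from left to right gives $X_j=X'_j$ for all $j$, and (M2) gives $A=A'$.

The same left-to-right argument, using (a), proves (b). □

Thus a tree derived from a module $\mu$ determines the production of $\mu$ used at its root. We call this its *$\mu$-production*.

**Definition** A context is *$\mu$-pure* if the set of trees it accepts is a union of sets $T(A)$ with $A\in\mu$. A list of contexts is *pure* if all its members are $\mu$-pure for one module $\mu$.

The context $\square$ is pure for the module of the start symbols.

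**Lemma 3.3** *Let $e$ be $\mu$-pure, and let $g(t_1,\dots,t_r)$ have $\mu$-production $A\to g(X_1,\dots,X_r)$. For arbitrary trees $y_{i+1},\dots,y_r$, put*

$$e'=e[g(t_1,\dots,t_{i-1},\square,y_{i+1},\dots,y_r)].$$

*Then $\mathrm{Acc}(e')$ is a union of sets $T(X)$, where each $X$ is an alternative of the site $(\mu,g,X_1,\dots,X_{i-1})$.*

(Proof) Suppose $e'$ accepts $y$. Then $g(t_1,\dots,t_{i-1},y,y_{i+1},\dots,y_r)$ belongs to $T(A')$ for some $A'\in\mu$ with $T(A')\subseteq\mathrm{Acc}(e)$. Let $A'\to g(X'_1,\dots,X'_r)$ be its $\mu$-production.

By Lemma 3.2(b), $X'_j=X_j$ for $j<i$. So $X'_i$ is an alternative of the site, and $y\in T(X'_i)\subseteq\mathrm{Acc}(e')$. □

**Definition** A *call set* is a nonempty union of sets $T(X)$, taken over some of the alternatives of one external site.

There are at most $|G|$ sites, and hence at most $\kappa$ call sets.

## 4. Goals and their tables

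The algorithm works in rounds. Two finite sets stay fixed during a round:

- the *pool* $P$, whose members are lists of contexts;
- a set $D$ of trees.

The *fingerprint* of a list $I$ is $\mathrm{Acc}(I)\cap D$. It is computed by membership queries.

**Definition** A *goal* $K$ has a fixed nonempty list of contexts, also written $K$, and a *level*. A round begins with the single goal $K_0=(\square)$ of level 0. Every other goal has a *parent* whose level is one less.

The *table* of $K$ consists of the following.

1. A set $E_K$ of contexts, initially the members of $K$. We put $\mathrm{row}_K(t)=\{e\in E_K: e\text{ accepts }t\}$.
2. A set of trees with nonempty rows, called *records*. Initially there are none.
3. For each record $t=g(t_1,\dots,t_r)$ and each $i\le r$, a *slot* $(t,i)$ with a nonempty list $I(t,i)$. A slot either *calls* a goal or is *local*.

A *context of the slot* $(t,i)$ is a context that accepts $t_i$ and has the form

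$$e[g(t_1,\dots,t_{i-1},\square,y_{i+1},\dots,y_r)],\qquad e\in E_K.$$

All members of $I(t,i)$ will be contexts of that slot.

**Definition** A slot of $K$ with list $I$ is *resolved* as follows.

- Suppose some member of $P$ has the same fingerprint as $I$. Then the slot calls a goal with this fingerprint and level at most $\mathrm{level}(K)+1$. If no such goal exists, one is opened. Its list is a copy of $I$, and its parent is $K$.
- Otherwise the slot becomes local for the rest of the round. One member of $I$ is added to $E_K$, and $I$ is stored as a *guess* of $K$.

For a local slot $(t,i)$, the row of $t_i$ is therefore nonempty.

**Definition** A table changes only through the following *updates*.

- (U1) Add a record $t=g(t_1,\dots,t_r)$. Choose $e\in\mathrm{row}_K(t)$. Give each slot $(t,i)$ the single context $e[g(t_1,\dots,t_{i-1},\square,t_{i+1},\dots,t_r)]$, and resolve it.
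- (U2) Append a context of a calling slot to the list of that slot, and resolve the slot again.
- (U3) Add a context of a local slot to $E_K$.

**Definition** (construction of the conjecture) The grammar $H$ has start symbol $\langle K_0\rangle$. For each goal $K$ and each record $t=g(t_1,\dots,t_r)$ of $K$, it has the production

$$\langle K,\mathrm{row}_K(t)\rangle\to g(Y_1,\dots,Y_r),$$

where

$$
Y_i=\begin{cases}
\langle K'\rangle&\text{if }(t,i)\text{ calls }K',\\
\langle K,\mathrm{row}_K(t_i)\rangle&\text{if }(t,i)\text{ is local.}
\end{cases}
$$

If $t\in\mathrm{Acc}(K)$, it also has the production $\langle K\rangle\to g(Y_1,\dots,Y_r)$. Both productions are said to *belong to* $t$.

**Definition** A *collision* consists of a slot with list $I$, the goal $K'$ that it calls, and a tree in exactly one of $\mathrm{Acc}(I)$ and $\mathrm{Acc}(K')$.

The *suspects* of a goal are its own guesses and those of all its ancestors.

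## 5. Inference algorithm

### 5.1 Negative counterexamples

Let $x\in T(H)\setminus L$, and fix a derivation of $x$ in $H$. The procedure descends through $x$. It holds a goal $K$, a record $t$ of $K$, a subtree $y$ of $x$, and a context $e\in E_K$, such that:

- the derivation of $y$ starts with a production belonging to $t$;
- $e$ accepts $t$ but not $y$.

Initially $K=K_0$, $y=x$ and $e=\square$.

Write $t=g(t_1,\dots,t_r)$ and $y=g(y_1,\dots,y_r)$. As $i$ runs from 0 to $r$, the tree $g(t_1,\dots,t_i,y_{i+1},\dots,y_r)$ changes from $y$ to $t$. So we can find $i\ge1$ for which

$$e'=e[g(t_1,\dots,t_{i-1},\square,y_{i+1},\dots,y_r)]$$

accepts $t_i$ but not $y_i$. This is a context of the slot $(t,i)$. Let $t'$ be the record used at the root of the derivation of $y_i$.

**Case 1: the slot is local.** Then $\mathrm{row}_K(t')=\mathrm{row}_K(t_i)$.

- If some $e''$ in this row does not accept $y_i$, continue with $(K,t',y_i,e'')$.
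- Otherwise add $e'$ to $E_K$ by (U3), and stop.

**Case 2: the slot calls $K'$.** Then $t'\in\mathrm{Acc}(K')$.

- If some member $e''$ of $K'$ does not accept $y_i$, continue with $(K',t',y_i,e'')$.
- Otherwise, if $y_i\notin\mathrm{Acc}(I(t,i))$, report a collision at $y_i$, and stop.
- Otherwise append $e'$ to $I(t,i)$ by (U2), and stop.

### 5.2 Positive counterexamples

Call $y$ *missing from* $K$ if $\mathrm{row}_K(y)\ne\emptyset$ and $\langle K,\mathrm{row}_K(y)\rangle$ does not derive $y$.

If $y\in\mathrm{Acc}(K)$ and $\langle K\rangle$ does not derive $y$, then $y$ is missing from $K$. Indeed, every record with the same row as $y$ lies in $\mathrm{Acc}(K)$, so its right side is also available to $\langle K\rangle$.

Let $x\in L\setminus T(H)$. The procedure holds a goal $K$ and a subtree $y=g(y_1,\dots,y_r)$ of $x$ that is missing from $K$. Initially these are $K_0$ and $x$.

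A record $t=g(t_1,\dots,t_r)$ of $K$ *fits* $y$ if:

- $\mathrm{row}_K(t)=\mathrm{row}_K(y)$;
- $\mathrm{row}_K(t_i)=\mathrm{row}_K(y_i)$ for each local slot $(t,i)$;
- $y_i\in\mathrm{Acc}(I(t,i))$ for each calling slot $(t,i)$.

If no record fits, add $y$ by (U1), and stop. Otherwise take a fitting record $t$, with right side $g(Y_1,\dots,Y_r)$. Since $y$ is missing, some $Y_i$ does not derive $y_i$.

**Case 1: the slot $(t,i)$ is local.** Then $y_i$ is missing from $K$. Continue with $(K,y_i)$.

**Case 2: the slot calls $K'$.** If $y_i\notin\mathrm{Acc}(K')$, report a collision at $y_i$, and stop. Otherwise $y_i$ is missing from $K'$. Continue with $(K',y_i)$.

Both procedures move to a child at every step. Each counterexample therefore produces exactly one update or one collision.

### 5.3 The main loop

```
for N = 2, 4, 8, ... do                               (a phase)
   P := ∅;  D := ∅;
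   repeat N+1 times                                   (a round)
      discard all goals and open K₀;
      loop
         construct H and ask an equivalence query;
         if the answer is "yes" then output H and halt;
         process the counterexample as in 5.1 or 5.2;
         if a slot of K collides with K′ at a tree z then
            add the suspects of K and of K′ to P;
            add z to D;
            abort the round;
         if the table of some K has had more than N² updates then
            add the suspects of K to P;
            abort the round;
      end;
   end;
end.
```

## 6. Correctness and complexity

Call a guess $I$ *wrong* if $\mathrm{Acc}(I)$ is a call set. This notion is used only in the analysis.

**Lemma 6.1** *Suppose that all members of the list $K$ are $\mu$-pure and that $K$ has made no wrong guess so far. Then every slot list of $K$ has been pure at all times, and the table of $K$ has had at most $3\kappa^2$ updates.*

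(Proof) We first show by induction over the updates that:

1. every member of $E_K$ is $\mu$-pure;
2. every record has a $\mu$-production, which assigns a site to each of its slots;
3. every context of a slot accepts a union of sets $T(X)$ over alternatives of its site;
4. the site of every local slot is internal.

A new record is accepted by a member of $E_K$, so (1) gives (2). Lemma 3.3 then gives (3).

Suppose a slot $(t,i)$ with list $I$ becomes local. The alternatives of its site derive disjoint sets, so by (3), $\mathrm{Acc}(I)$ is a union of some of these sets. It is nonempty because it contains $t_i$. If the site were external, $I$ would be a wrong guess. This proves (4).

Only contexts of local slots are added to $E_K$. They are $\mu$-pure by (3) and (4), so (1) is preserved. Purity of the slot lists follows from (3).

We now count the updates.

*Updates (U1).* Suppose $y$ has the same $\mu$-production $A\to g(X_1,\dots,X_r)$ as an existing record $t$. We show that $t$ fits $y$.

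- Both trees lie in $T(A)$, so their rows agree by (1) and Lemma 3.2(a).
- At a local slot, $X_i\in\mu$ by (4). Both $t_i$ and $y_i$ lie in $T(X_i)$, so their rows agree.
- At a calling slot, each member of the list accepts $t_i$. By (3) and disjointness, it accepts all of $T(X_i)$, and hence $y_i$.

Thus the records have distinct $\mu$-productions. There are at most $|G|$ records and at most $|G|$ slots.

*Updates (U2).* Such an update removes $y_i$ from $\mathrm{Acc}(I(t,i))$. By (3), it removes a whole set $T(X)$. This happens at most $\nu$ times per slot.

*Updates (U3).* Before such an update, every member of $E_K$ that accepts $t_i$ also accepts $y_i$. Afterwards this is false, and it stays false. By (1), the property depends only on which nonterminal of $\mu$, if any, derives each of the two trees. The tree $t_i$ is derived by one of them, and $y_i$ by a different one or by none. There are at most $\nu^2$ such pairs, and each causes at most one update.

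The total is at most $|G|+|G|\nu+\nu^2\le3\kappa^2$. □

**Lemma 6.2** *If no suspect of $K$ is wrong, then the list $K$ is pure and the conclusions of Lemma 6.1 hold for $K$.*

(Proof) We use induction on the level. The list $K_0$ is pure. The list of any other goal is a copy of a slot list of its parent. No suspect of the parent is wrong, so that slot list was pure by the induction hypothesis. Now apply Lemma 6.1 to $K$. □

**Lemma 6.3** *In a phase with $N\ge2\kappa$, at most $N$ rounds are aborted.*

(Proof) Let $V$ be the rational vector space spanned by the indicator functions of the sets $T(A)$. Its dimension is at most $\nu$. Let $V_D$ be the subspace of functions that vanish on $D$.

First suppose that an abort adds a wrong guess $I$ to $P$. During the round, the fingerprint of $I$ differed from that of every member of $P$. So the call set $\mathrm{Acc}(I)$ was not of the form $\mathrm{Acc}(J)$ with $J\in P$. After the abort it is. This happens at most $\kappa$ times in the phase.

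Now suppose that an abort adds no wrong guess. By Lemma 6.2 it cannot be caused by too many updates, since $3\kappa^2\le N^2$. So it is caused by a collision between a slot list $I$ and a goal $K'$ at a tree $z$.

Both lists are pure by Lemma 6.2. Hence each of $\mathrm{Acc}(I)$ and $\mathrm{Acc}(K')$ is a disjoint union of sets $T(A)$, and its indicator function lies in $V$. The two lists have the same fingerprint, so the difference of these functions lies in $V_D$. The difference is nonzero at $z$. Adding $z$ to $D$ therefore lowers the dimension of $V_D$. This happens at most $\nu$ times.

The number of aborts is at most $\kappa+\nu\le N$. □

Junk in the pool and impure goals may still occur. The next lemma bounds their cost without any purity assumption.

**Lemma 6.4** *Every round is finite. If the counterexamples received so far have size at most $m$, then the current phase has received $O(N^6m^3)$ counterexamples and has taken time polynomial in $N$ and $m$.*

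(Proof) A goal is opened only if no goal with the same fingerprint has the same or a smaller level. Thus successive goals opened with one fingerprint have strictly decreasing levels. Only the finitely many fingerprints of members of $P$ can occur, so a round opens finitely many goals.

Each table receives at most $N^2+1$ updates, and each counterexample causes an update or an abort. Hence the round is finite, even if counterexample sizes are not bounded in advance.

A slot calls a goal at most one level above its own. So when either procedure of Section 5 is at depth $j$ in a counterexample, its current goal has level at most $j$. It follows that all goals have level at most $m$.

Every record is a subtree of a counterexample. A table thus has at most $(N^2+1)m$ slots, and at most that many guesses. A goal has at most $m$ ancestors, so it has $O(N^2m^2)$ suspects. This bound does not depend on $|P|$.

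A phase has at most $N+1$ rounds, and therefore

$$|P|=O(N^3m^2),\qquad |D|\le N+1.$$

A round has at most $1+m|P|=O(N^3m^3)$ goals. It receives $O(N^5m^3)$ counterexamples, which gives the stated bound for the phase.

It remains to bound the sizes of the objects. Every slot list and goal list has at most $N^2+2$ members. Each set $E_K$ has $O(N^2m)$ members.

In each round, contexts are built afresh from $\square$. An update creates contexts larger by at most $2m$ than an existing member of $E_K$. Along a chain of ancestors there are at most $(m+1)(N^2+1)$ updates, so every context has size $O(N^2m^2)$.

Every membership query fills one of these contexts with a subtree of a counterexample. Rows, fingerprints and conjectures are therefore computed in polynomial time. The derivations needed in Section 5 are found by computing, bottom-up, the nonterminals of $H$ that derive each subtree of the counterexample. □

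**Theorem 6.5** *For every unknown context-free grammar, the algorithm halts with a structurally equivalent context-free grammar. It is deterministic, uses only structural membership queries and equivalence queries with context-free grammars, and needs no information about $\kappa$ or the modules.*

*At every moment, the time used is polynomial in $\kappa$ and the size $m$ of the largest counterexample received. In particular, it is polynomial in $|G|$, $2^{b(G)}$ and $m$ for every structurally equivalent modular grammar $G$.*

(Proof) Every phase is finite by Lemma 6.4. Suppose the algorithm reaches the first phase with $N\ge2\kappa$. By Lemma 6.3, not all of its $N+1$ rounds can be aborted. A finite round that is not aborted ends with the answer "yes".

All executed phases thus have $N<4\kappa$. Summing the bounds of Lemma 6.4 proves the theorem. □

**Corollary 6.6** *Suppose equivalence queries are replaced by a stream in which every skeleton eventually appears with its correct label. Then a structurally equivalent grammar is identified in the limit. The number of conjectures and of membership queries is polynomial in $\kappa$ and $m$. The time spent is polynomial in $\kappa$ and the total size of the examples read.*

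(Proof) Store the examples. Answer an equivalence query with a stored example that contradicts the conjecture. If there is none, output the conjecture and read on until one appears.

By Theorem 6.5, only finitely many conjectures are refuted. The last one agrees with the whole stream, and so is correct. The only additional work is to check the stored examples against the conjectures. □

## 7. An example

The following grammar $G_j$ needs both directions of parsing. Take the grammar of Section 1, replace $A_{j+1}\to\#$ by $A_{j+1}\to\#B_j$, and add

$$
\begin{aligned}
B_0&\to\ !\\
B_i&\to 0B_{i-1}\mid 1B_{i-1}\qquad(1\le i<j)\\
B_j&\to 1B_{j-1}\mid 0B_j\mid 1B_j.
\end{aligned}
$$

It generates the words $u\#v!$, with $u,v\in\{0,1\}^*$, in which the $j$-th letter of $u$ and the $j$-th letter from the end of $v$ are both 1. Each word has one skeleton.

**Proposition 7.1** *For $T(G_j)$ we have $\kappa=O(j)$ and $s\ge n\ge2^j$, where $n$ counts the states that occur in accepted trees. Moreover, every modular grammar for $T(G_j)$ satisfies $\sum_\mu 2^{|\mu|}\ge2^j$.*

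(Proof) Put each $A_i$ in its own module, and put all the $B_i$ in one module. The module of $A_i$ has at most one production per pattern. The productions of the $B_i$ have distinct right sides and contain only $B$-nonterminals. So the grammar is modular of width 1, and $\kappa=O(j)$.

Consider the trees for $u\#1^j!$ with $u\in\{0,1\}^j$. Each is accepted by the context that prepends $1^j$. If two such words $u$ differ at position $p$, then prepending $0^{j-p}$ separates them. These trees need $2^j$ different states, or different nonterminals in an invertible grammar.

Now take any modular grammar for $T(G_j)$. By induction along the path to the hole, Lemma 3.3 shows that every context accepting some tree is pure. Such contexts therefore accept at most $\sum_\mu2^{|\mu|}$ different sets.

The contexts for the prefixes $1^j\#v$, with $v\in\{0,1\}^j$, accept $2^j$ different nonempty sets. Indeed, a difference at position $p$ is exposed by the continuation $0^{p-1}!$. □

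Thus the algorithms of [6, 14] need exponential time just to write their output. A bound exponential in the size of the modules would also be exponential here. Theorem 6.5 gives time polynomial in $j$ and $m$.

## 8. Two applications

### 8.1 LL(k) grammars

**Corollary 8.1** *Given $k\ge1$, a grammar structurally equivalent to an unknown LL($k$) grammar $G$ can be inferred with the queries of Section 2. The time is polynomial in $|G|$, $m$ and $(|\Sigma|+1)^{k(d+1)}$. Empty right sides are allowed.*

(Proof) Pad the sentence of a skeleton $x$ with $k$ end markers $\dashv$. A node with a pattern of length $p$ has $p+1$ boundaries before, between and after its children. Annotate its pattern with the strings $w_0,\dots,w_p$ of the next $k$ symbols at these boundaries. Call the resulting tree $x'$.

An annotation is correct exactly when three local conditions hold:

- a terminal child $a$ in position $i$ has $w_{i-1}$ equal to the first $k$ symbols of $aw_i$;
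- a non-leaf child in position $i$ has outer strings $w_{i-1}$ and $w_i$;
- the last string of the root is $\dashv^k$.

This follows by induction over the boundaries from right to left.

Form a grammar $G'$ with nonterminals $(A,w,z)$, where $w,z$ are the outer strings of a node labelled $A$. Its productions and start symbols are those occurring in annotated derivation trees of sentences of $G$. By the local conditions, $T(G')=\{x':x\in L\}$. It has at most $(|\Sigma|+1)^{k(d+1)}$ productions for each production of $G$.

The triple $(A,w,z)$ determines the production of $G$ used at a node. To see this, take two nodes with that triple and substitute the subtree of the second for that of the first. The two resulting leftmost derivations agree until this occurrence of $A$ is expanded, and both then have lookahead $w$. The LL($k$) condition makes their productions equal.

Put all triples with the same $A$ in one module. Each module has at most one production per annotated pattern. Hence $G'$ is modular of width at most 1.

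Run the algorithm for $T(G')$. Answer a membership query negatively if its tree is not of the form $x'$, and otherwise ask about $x$.

Given a conjecture $H'$, index its nonterminals by the outer strings, retain the productions and start symbols satisfying the local conditions, and erase the annotations from the patterns. This gives a grammar $H$ of polynomial size such that $x\in T(H)$ exactly when $x'\in T(H')$. Propose $H$, and stop if it is correct. A counterexample $x$ to $H$ gives the counterexample $x'$ to $H'$. Theorem 6.5 now gives the bound. □

### 8.2 Visibly pushdown automata

Consider a deterministic visibly pushdown automaton [1], possibly partial, on well-matched words. The division of $\Sigma$ into call, return and internal letters is known.

An *entry* is the initial state or the target of a call transition. An *exit* of an entry $e$ is a state that is reachable from $e$ by a well-matched word and has a return transition.

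**Corollary 8.2** *Suppose the automaton has $q$ states and at most $b$ exits per entry. Its language can be inferred from ordinary membership and equivalence queries on words, with context-free grammars as conjectures, in time polynomial in $q$, $|\Sigma|$, $2^b$ and $m$.*

(Proof) Use a nonterminal $[e,p]$ for the well-matched words leading from the entry $e$ to the state $p$. The productions are

$$[e,e]\to\varepsilon,\qquad [e,p']\to[e,p]\,a,\qquad [e,p']\to[e,p]\,c\,[e',u]\,r.$$

The second is included when the internal letter $a$ leads from $p$ to $p'$. The third is included when $c$ leads from $p$ to $e'$ and pushes $\gamma$, $u$ is an exit of $e'$, and $r$ leads from $u$ to $p'$ on popping $\gamma$. The start symbols pair the initial state with the final states.

Group the nonterminals by their entry. Determinism gives (M1) and (M2). External sites occur only at the second nonterminal of the third form, and have at most $b$ alternatives. The grammar has size $O(q^3|\Sigma|^2)$.

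Trees over these patterns correspond bijectively to well-matched words, and the correspondence is computable in polynomial time. The algorithm uses only patterns from counterexamples. So word queries simulate its structural queries, and Theorem 6.5 applies. □

## 9. Discussions

The closest earlier results are those of Sakakibara [14, 15] and Drewes and Högberg [6]. Their polynomial-time guarantees correspond to the case of one module. With an empty pool, a round of our algorithm is a variant of their extensions of Angluin's method [2]. Kasprzik [10] treats residual tree automata and discusses the exponential costs that can remain hidden there.

Ishizaka [9] learns simple deterministic languages from words, using context-free conjectures. Simple grammars are modular with singleton modules. Kumar, Madhusudan and Viswanathan [11] learn modular visibly pushdown automata in which the call symbols indicate the modules. In Theorem 6.5, modules may be large and are not indicated by the input.

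The algorithms for multiplicity tree automata of Habrard and Oncina [7] and of Marušić and Worrell [12] learn the characteristic function of the skeletons of any modular grammar in polynomial time for fixed $d$. Their conjectures and their output are automata with weights in a field, so they do not solve the problem of inferring a grammar.

Several of our tools are borrowed. The partition conditions come from [8]. Replacing the parts of a counterexample one at a time follows [6, 13]. Describing a nonterminal by a finite set of contexts follows distributional learning [5]. The dimension argument in Lemma 6.3 is familiar from the learning of multiplicity automata [4]. The contributions here are the width parameter, the detection of calls through the pool, and the use of levels to keep the suspect lists short.

The result has limits. The polynomial has high degree. Our bounds on the number of counterexamples and on the size of the output depend on $m$, whereas those of [6, 14] do not. The output need not be minimal, modular or LL($k$). The minimum invertible grammar can be obtained from it by determinization and minimization without further queries, but may be exponentially larger.

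Under cryptographic assumptions, no algorithm is polynomial in the size of an arbitrary unknown grammar. Nondeterministic finite automata are hard to learn under such assumptions [3], and the skeletons of right-linear grammars add nothing to their words. Our argument leaves open whether the factor $2^b$ can be avoided.
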